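# Attainability of Consensus under KL Acceptance: A Criterion for Large Communities and Undecidability at a Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a planner who observes players' beliefs can schedule conferences that end in exact consensus, if each player ignores opinions beyond a Kullback–Leibler tolerance. The state space is finite and probabilities are bounded away from zero. Tolerances may differ, and nobody is assumed to accept every opinion. We give a test that repeatedly merges convex hulls of beliefs. If the test fails, no schedule reaches consensus. If it passes with a positive margin and every type has polynomially many holders, then polynomially many bilateral conferences and one grand conference reach consensus. For independent samples from a compactly supported distribution of types, this gives an exact tolerance threshold as the population grows. Without the assumption on multiplicities, no computable criterion exists. For one very large fixed number of players and of states, and fixed tolerances, it is undecidable whether a given rational belief profile can be brought to consensus, even among profiles that pass the test with a fixed margin. This last result uses acceptance at equality.

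## 1 Introduction

A community that needs a common decision may fail to reach one because its members discard opinions far from their own. Tang and Ogaku (2026) model this situation by letting a player with belief $p$ and tolerance $\eta$ accept a belief $q$ exactly when
$$D_{\mathrm{KL}}(q\|p)\le\eta .$$
A planner decides who meets whom. They prove that consensus can be reached if the community contains a *naive listener*, a player who accepts everyone at all times.

This leaves open the first question of conference design: for which beliefs and tolerances does a successful schedule exist? The initial acceptance network does not answer it. A meeting creates new beliefs, which may open new links, but it also removes the beliefs on which other links depend.

We show that this conflict can be managed when each type of player is sufficiently numerous. The planner can then keep some players in place as intermediaries while moving others, and attainability becomes a question of convex geometry. When individual players cannot be replaced, the same conflict can encode Hilbert's tenth problem.

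**Related work.** The model belongs to the bounded-confidence literature of Deffuant et al. (2000) and Hegselmann and Krause (2002). Lorenz and Urbig (2007) asked how small a common confidence bound can be if some meeting order is to produce consensus. For scalar opinions and midpoint updates, they placed the answer between the largest initial gap and twice that gap. The last step of our schedule is a vector variant of their "phone chain".

The closest antecedent of our criterion is Hirscher (2014). For the Deffuant model on $\mathbb Z$ with a common bound on Euclidean distance, he showed that the set of attainable opinions has convex components, and he used their separation to study the consensus threshold. The idea that convex hulls govern the obstruction is his. We treat one-sided acceptance and unequal tolerances, bring every member of a finite community to exact agreement, and bound the numbers of players and meetings polynomially. Chen et al. (2024) use controlled meetings to merge tight clusters with unequal bounds, in order to prove convergence. They do not characterize when a single cluster can be reached.

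On the computational side, Blondel and Olshevsky (2014) prove that consensus under arbitrary switching among given stochastic matrices is decidable but NP-hard. Chistikov et al. (2020) prove that convergence of majority dynamics is PSPACE-complete. Chazelle (2015) obtains Turing completeness for averaging systems whose communication rule can be programmed. In our problem the rule and the tolerances are fixed, and the reduction must withstand every schedule the planner might try.

**Our contribution and paper organization.** We prove three results. First, we give a necessary condition for consensus whose strict form is sufficient once types have polynomially many holders (Theorem 1). Second, we determine the tolerance threshold for large random communities with compactly supported types (Theorem 2). Third, we show that attainability is undecidable at one fixed community size (Theorem 3).

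Section 2 describes the model, and Section 3 states the criterion. Section 4 applies it to privately acquired information. Section 5 treats computation, Section 6 gives an example, and Section 7 lists limitations. All proofs are in the appendices.

## 2 Model

**Preliminaries.** There are $n$ players and $\tau\ge2$ states. For a fixed $\varepsilon>0$, beliefs lie in
$$K_\varepsilon=\Big\{p\in\mathbb R^\tau:\ \sum_jp(j)=1,\ p(j)\ge\varepsilon\text{ for all }j\Big\}.$$
We write $D(q\|p)=\sum_jq(j)\log(q(j)/p(j))$, and $|\cdot|$ for the Euclidean norm. Player $i$ has a fixed tolerance $\eta_i>0$. Her *type* consists of her initial belief and her tolerance.

**KL acceptance.** We use the rule of Tang and Ogaku (2026, Section 2). In a conference $C\subseteq[n]$, all participants $i$ simultaneously update by
$$p_i\ \longmapsto\ p_i+\frac1{|C|}\sum_{j\in C:\ D(p_j\|p_i)\le\eta_i}(p_j-p_i).$$
The other players do not move. In particular, a player who accepts her partner in a bilateral conference moves to their midpoint.

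**Definition 1 (Schedules).** A *schedule* is a finite sequence of conferences, chosen with knowledge of the types. It *reaches consensus* if all final beliefs coincide. It is *bilateral* if it consists of two-player conferences followed by one conference of all players.

## 3 Existence Results

**The merging test.** Fix types $(p_a,\eta_a)$, $a\in[k]$. For nonempty $A\subseteq[k]$, put
$$K(A)=\operatorname{conv}\{p_a:a\in A\},\qquad \eta(A)=\max_{a\in A}\eta_a .$$

**Definition 2 (Reach).** Let $\delta\ge0$. We say that $A$ *$\delta$-reaches* $B$ if
$$\min_{p\in K(A),\ q\in K(B)}D(q\|p)\le\eta(A)-\delta. \tag{1}$$
A partition of $[k]$ is *$\delta$-stable* if no block $\delta$-reaches another.

Start from singletons, and merge two blocks whenever one $\delta$-reaches the other.

**Lemma 1.** *Whatever the order of the merges, this procedure ends at the finest $\delta$-stable partition, denoted $\mathcal P_\delta$.*

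Condition (1) treats the most tolerant member of a block as if she could be placed anywhere in its convex hull. Our first theorem shows that the planner can achieve this to the accuracy required.

**Theorem 1 (Consensus criterion).**

1. *Suppose that every player has one of the $k$ types. Under every schedule, no player ever accepts a player whose type lies in a different block of $\mathcal P_0$.*
2. *Let $0<\delta\le\min\{1,\eta_1,\dots,\eta_k\}$ and $u=\varepsilon\delta/100$. Suppose that the players are divided into $k$ groups, each of size at least $C_0(k/u)^{14}$, where $C_0$ is an absolute constant. Suppose that every member of group $a$ has tolerance at least $\eta_a$ and initial belief within $u$ of $p_a$. Then*
$$O\big((k/u)^{17}+n^3\log n\big)$$
*bilateral conferences, followed by one conference for each block of $\mathcal P_\delta$, bring the players of each block to a common belief.*

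Thus, when all $k$ types are present, consensus requires $|\mathcal P_0|=1$. Conversely, $|\mathcal P_\delta|=1$ for some $\delta>0$ suffices once all groups are large, however unequal their sizes.

The two conditions differ only at ties. Multiply all tolerances by $\lambda$. A merge that is allowed at $\lambda$ has a positive margin at every larger factor, so the conditions agree for all but at most one $\lambda$.

**The schedule.** The planner arranges players in closely spaced chains whose ends are regularly replaced by unused members of the groups. Neighbor meetings straighten such a chain, as in Birkhoff's curve shortening, and restore it after a disturbance. Other players can therefore travel along it repeatedly. Joining several chains at one vertex places that vertex near any chosen point of $K(A)$. Tolerant players sent there build a link to the next block. Because the chains can be reused, the cost stays polynomial through all the merges.

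## 4 Information Acquisition

**Random communities.** Let $(p_i,\theta_i)$ be independent draws from a law with compact support $S\subseteq K_\varepsilon\times(0,\infty)$. Player $i$ has initial belief $p_i$ and tolerance $\lambda\theta_i$, where $\lambda>0$.

For nonempty $A\subseteq S$, let $K(A)$ be the closed convex hull of its beliefs, and let $\theta(A)$ be the supremum of its second coordinates. Say that $S$ *splits at $\lambda$* if it has a finite Borel partition into at least two nonempty blocks such that
$$\min_{p\in K(A),\ q\in K(B)}D(q\|p)>\lambda\,\theta(A)\qquad\text{for all distinct blocks }A,B.$$
Let $\lambda^*$ be the supremum of such $\lambda$, with $\sup\varnothing=0$.

**Theorem 2 (Exact threshold).** *Fix $\lambda\ne\lambda^*$. There are $C,c>0$ such that the following holds with probability at least $1-Ce^{-cn}$. If $\lambda<\lambda^*$, no schedule reaches consensus. If $\lambda>\lambda^*$, a bilateral schedule of length $O(n^3\log n)$ reaches consensus. The constants depend on the law and on $\lambda$.*

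**Experiments.** In the environment of Tang and Ogaku, an experiment is a distribution $\mu$ of posteriors in $K_\varepsilon$, and it determines its user's tolerance. Given state $j$, the posterior has law $(\pi(j)/\bar p(j))\,\mu(d\pi)$, where $\bar p$ is the prior. This law has the same support as $\mu$.

Suppose that players are independently and identically assigned experiments from a finite menu, and that signals are conditionally independent. Theorem 2 then applies in every state, with the same $\lambda^*$. The threshold depends on the experiments only through their supports and the tolerances they induce. If the union of the supports is connected, then $\lambda^*=0$, because a splitting would divide that union into disjoint closed sets.

## 5 Computational Aspects

**Computing the test.** Since $D$ is jointly convex, (1) is a convex program, and the test solves at most $k^3$ such programs. Solve each with error below $\delta/2$, and merge when the computed value is at most $\eta(A)-\delta/2$. This distinguishes the case $|\mathcal P_\delta|=1$ from the case $|\mathcal P_0|>1$.

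**Communities of fixed size.** Without large groups, no algorithm can take the place of this test.

**Theorem 3 (Undecidability).** *There exist $n,\tau$, constants $\varepsilon,\delta>0$, and a fixed tolerance vector with three distinct values, each a rational multiple of the logarithm of a rational, with the following property. From a Turing machine $e$ one can compute a rational profile in $K_\varepsilon^n$ such that:*

1. *if $e$ halts, a bilateral schedule reaches consensus;*
2. *if $e$ does not halt, no schedule reaches consensus, whatever its conference sizes;*
3. *in both cases, $\mathcal P_\delta$ has one block.*

Attainability is therefore undecidable, both for arbitrary schedules and for bilateral ones. Moreover, no computable function of the profile bounds the length of a shortest successful schedule. Indeed, each acceptance test here reduces to comparing rational numbers, so such a bound would permit exhaustive search.

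By part 3 and Theorem 1, there is a single number $m$ such that every one of these communities can reach consensus after each player is replaced by $m$ copies.

**The reduction.** Two players record a proposed solution of a Diophantine system in their beliefs. Neither can reach the rest of the community without permanently losing the ability to change her record. Each equation is represented by a player who initially accepts only one of the beliefs that the others could produce. Producing it forces a collinearity relation, which expresses multiplication in the manner of von Staudt's constructions. Once all these players have moved, a last player can be turned into a naive listener.

## 6 Numerical Example

Consider two states and three types, which give the first state probabilities $0.3$, $0.5$ and $0.7$. Let their tolerances be $(\eta,0.01,0.01)$. Then
$$D(p_2\|p_1)=D(p_2\|p_3)\approx0.0872,\qquad D(p_1\|p_2)=D(p_3\|p_2)\approx0.0823,$$
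and $D(p_3\|p_1)=D(p_1\|p_3)\approx0.339$.

At $\eta=0.1$, type 3 accepts no other type and is accepted by none. Nevertheless, $\{1\}$ reaches $\{2\}$, and $\{1,2\}$ then reaches $\{3\}$, both with positive margin. Large groups of these types can therefore reach consensus. The threshold is $\eta=D(p_2\|p_1)$, about a quarter of the tolerance that type 1 would need to accept everyone initially.

## 7 Future Work

The results have three limitations. First, the exponents in Theorem 1 have not been optimized, and the theorem does not settle ties. Second, Theorem 3 uses very many players and states, and it relies on acceptance at equality. We do not know whether attainability is decidable with two states, with a common tolerance, or with strict acceptance. Third, the planner observes beliefs, and players attend whenever invited. Incentives to report and to participate remain to be studied.

## Appendix A: Proofs of Lemma 1 and Theorem 1

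*Proof of Lemma 1.* Condition (1) is preserved when $A$ and $B$ are enlarged. By induction, every partition produced by the procedure therefore refines every $\delta$-stable partition. The last one is itself $\delta$-stable. ∎

*Proof of Theorem 1, part 1.* Suppose that, for each block $A$ of $\mathcal P_0$, all its players have beliefs in $K(A)$. By stability, nobody accepts a player from another block. The next update is then a convex combination within each block, so the supposition persists. It holds initially. ∎

We now prove part 2. On $K_\varepsilon^2$,
$$|D(q\|p)-D(q'\|p')|\le\big(|p-p'|+|q-q'|\big)/\varepsilon. \tag{A.1}$$
Indeed, the gradient in $p$ has norm at most $1/\varepsilon$. The gradient in $q$ along the simplex has norm at most $\sqrt\tau\log(1/\varepsilon)\le1/\varepsilon$, since $\tau\le1/\varepsilon$. Hence **any two players within distance $100u$ accept each other**.

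We also use the following operation, called *pooling*. Suppose that $2^j$ players accept one another wherever they are in the convex hull of their beliefs. Bilateral conferences can then move all of them to their mean: pool each half recursively, and then pair the two halves.

### A.1 Webs

Let $J_0$ be the power of two in $[k/u,2k/u)$. Let $L$ be the least even integer with $L\ge9J_0k^2/u^2$.

Take $J\in\{2,J_0\}$ and a list of types $a_1,\dots,a_J$, with repetitions allowed. Form a tree with one center and $J$ legs of $L$ edges each. A vertex is *even* or *odd* according to its depth, so the center and the leaves are even.

A *shape* is a map $f$ from the vertices to $K_\varepsilon$ that sends leaf $j$ to $p_{a_j}$ and sends adjacent vertices to points at most $3k/L$ apart. Put $z=J^{-1}\sum_jp_{a_j}$. The *straight shape* $h$ sends the vertex at depth $i$ on leg $j$ to
$$z+\frac iL(p_{a_j}-z).$$
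At every nonleaf vertex, $h$ equals the mean of its neighboring values.

A *web* assigns a different player to each edge. Its *trace* is $\bigcup_j[z,p_{a_j}]$. It is *$r$-close* to $f$ if every player is within $r$ of the value of $f$ at her edge's even endpoint. It is *settled* if it is $2u$-close to $h$. Every point on the trace of a settled web is within $3u$ of one of its players. A player is *fresh* if she has not yet been used.

A *round* consists of three steps:

1. At each odd vertex, the players of the two incident edges meet.
2. At each nonleaf even vertex, the players of the incident edges pool.
3. At each leaf $j$, the player of the incident edge is dismissed and replaced by a fresh member of group $a_j$.

**Lemma A.1 (Settling).** *A web that is $6u$-close to a shape is settled after $1+L^2\lceil\log_2(2/u)\rceil$ rounds. A player dismissed at leaf $j$ is within $7u$ of $p_{a_j}$.*

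*Proof.* Update the shape $f$ alongside the players. In step 1, replace its value at each odd vertex by the mean of the neighboring values. In step 2, do the same at each nonleaf even vertex. These replacements do not increase
$$\sum_{vw\text{ an edge}}|f(v)-f(w)|^2,$$
which is initially at most $9Jk^2/L\le u^2$. Adjacent values therefore always differ by at most $u$.

By induction, each player is within $6u$ of the value of $f$ at the most recently processed endpoint of her edge. To see this, note that players about to meet at a vertex are within $6u+2u+6u=14u$ of one another. They therefore move to their mean, which preserves the error bound. Fresh players have error at most $u$. The bound on dismissed players also follows.

After round $t\ge1$, the players at an even vertex $v$ share a belief $g_t(v)$. At a leaf, $|g_t-h|\le u$. At any other even vertex, $(g_{t+1}-h)(v)$ is the expected value of $g_t-h$ after two steps of simple random walk from $v$. Hence
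$$|g_{t+1}(v)-h(v)|\le u+\sqrt2\,\Pr(\text{the walk meets no leaf within }2t\text{ steps}).$$
The depth of the walk is a simple random walk reflected at $0$. Its expected time to reach $L$ is at most $L^2$ from any start. By Markov's inequality, each further $2L^2$ steps at least halve the probability above. The stated number of rounds makes it at most $u/2$. ∎

**Lemma A.2 (Delivery).** *Let $y$ be joined to $p_a$ by a path of length at most $3k$ within the traces of settled webs. A fresh member of group $a$ can be brought within $4u$ of $y$, leaving all webs settled. This takes $O(k/u)$ meetings, each followed by one application of Lemma A.1.*

*Proof.* Choose points $p_a=y_0,y_1,\dots,y_r=y$ on the path, with consecutive distances at most $u$. Suppose that the traveler is within $4u$ of $y_i$. Let her meet a web player within $3u$ of $y_{i+1}$. Their distance is at most $8u$, so both move to their midpoint. This is within $(5u+3u)/2=4u$ of $y_{i+1}$.

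The web player has moved by at most $4u$, so her web is $6u$-close to $h$. Settle it and continue. ∎

### A.2 Carrying out a merge

A *rope* is a settled web with $J=2$. Its trace is a segment $[p_a,p_b]$. We follow the merging procedure and maintain, for each current block, ropes that form a spanning tree on its types. Different webs use different players. Singletons need no ropes.

Suppose that $A$ $\delta$-reaches $B$. Take minimizers in (1), and round their convex weights to multiples of $1/J_0$. Each minimizer moves by at most $k/J_0\le u$. We obtain points $z\in K(A)$ and $z'\in K(B)$, each the mean belief of a list of $J_0$ types, with
$$D(z'\|z)\le\eta(A)-\delta+2u/\varepsilon. \tag{A.2}$$

*Step 1: webs centered at $z$ and $z'$.* For the list defining $z$, choose a shape whose center is some $p_a$ with $a\in A$, and whose legs follow the ropes of $A$ at constant speed. This is a shape because each leg has length at most $\sqrt2k$. For each edge, deliver a fresh player to the image of its even endpoint. Delivered players wait without attending conferences. Then settle the web. Do the same in $B$.

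Fresh members of any group in $A$ can now be delivered to $z$, and those of any group in $B$ to $z'$.

*Step 2: a bridge.* Put $z_t=(1-t)z+tz'$. For $0\le t\le t'\le1$,
$$(z_{t'},z_t)=(t'-t)(z',z)+t(z',z')+(1-t')(z,z).$$
Joint convexity gives $D(z_{t'}\|z_t)\le D(z'\|z)$. By (A.1), (A.2) and $10u/\varepsilon<\delta$, a player within $4u$ of $z_t$ whose tolerance is at least $\eta(A)$ accepts any player within $4u$ of $z_{t'}$.

We claim that, for $t\in2^{-j}\mathbb Z\cap[0,1]$, at most $2^j$ deliveries suffice to place a player within $4u$ of $z_t$. Moreover, she can be chosen with tolerance at least $\eta(A)$ if $t<1$.

For $t=0$, deliver a member of a group attaining $\eta(A)$. For $t=1$, deliver a member of a group in $B$. If $j\ge1$ and $t$ is an odd multiple of $2^{-j}$, recursively place players near $z_{t-2^{-j}}$ and $z_{t+2^{-j}}$, and let them meet. The first accepts the second and moves within $4u$ of $z_t$. This proves the claim. All players used in these meetings remain within $4u$ of $[z,z']$.

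Take $2^j\in[2/u,4/u)$. We can now place a player within $5u$ of any point of the *bridge* $[z,z']$. Leave one player permanently near each of its $2^j+1$ grid points.

*Step 3: a new rope.* Choose $a$ and $b$ from the lists defining $z$ and $z'$. Players can be placed within $5u$ of any point on the broken line
$$p_a\to z\to z'\to p_b .$$
This line has length at most $3\sqrt2$, so traversing it at constant speed defines a shape for the list $(a,b)$. Place one player for each edge and settle the web. The resulting rope joins the two spanning trees.

*Cost.* Put $M=k/u$. There are fewer than $3k$ webs, each with $O(M^4)$ edges, and each placement takes $O(1/u)$ deliveries. Including the bridges, this gives $O(M^5)$ deliveries and $O(M^6)$ applications of Lemma A.1. Each application has $O(M^7)$ rounds. Each round uses $O(M)$ fresh players and $O(M^4)$ conferences. The totals are $O(M^{14})$ players and $O(M^{17})$ conferences. Choose $C_0$ so that every group retains a fresh member.

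### A.3 Gathering all players

Fix a block of $\mathcal P_\delta$. Let $Z$ be the union of its points $p_a$, its traces and its bridges. This set is connected. Every point of $Z$ is within $5u$ of a player of the block, and every such player is within $7u$ of $Z$.

It follows that the graph joining these players at distance at most $12u$ is connected. Otherwise, split them into two nonempty sets more than $12u$ apart. The closed $5u$-neighborhoods of the sets are disjoint and cover $Z$, so one of them contains $Z$. Every player of the other set is then within $12u$ of the first set, a contradiction.

The vertices of any finite connected graph can be ordered so that consecutive vertices have graph distance at most three (Sekanina, 1960). Order the beliefs as $x_1,\dots,x_r$ in this way. Put $d_i=x_{i+1}-x_i$ and $d_0=d_r=0$. Then $|d_i|\le36u$.

Alternately convene all pairs $(i,i+1)$ with $i$ odd and all such pairs with $i$ even. After the first sweep, the odd gaps vanish and the even gaps have norm at most $72u$. Each later sweep acts by
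$$d_i\longmapsto\tfrac12(d_{i-1}+d_{i+1}),\qquad 1\le i<r.$$
The bound $72u$ therefore persists, and all these meetings have mutual acceptance.

This recursion describes simple random walk killed at $0$ and $r$, whose expected lifetime is at most $n^2/4$. After $n^2\lceil\log_2n\rceil$ further sweeps, every gap has norm at most $72u/n$. All players of the block now accept one another, and one conference gives them a common belief. Over all blocks, the sweeps use $O(n^3\log n)$ conferences. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $\lambda<\lambda^*$. Then $S$ splits at $\lambda$. The finitely many blocks have disjoint compact hulls, so each is relatively open in $S$ and has positive probability. Except with exponentially small probability, the sample meets two blocks. The proof of Theorem 1, part 1, then excludes consensus.

Let $\lambda>\lambda^*$, and choose $\lambda'\in(\lambda^*,\lambda)$. Put
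$$\delta=\min\Big\{1,\ \tfrac12(\lambda-\lambda')\min_S\theta\Big\},\qquad u=\varepsilon\delta/100.$$
Partition $S$ into finitely many Borel cells of positive probability, on each of which beliefs vary by at most $u$ and $\lambda\theta$ varies by at most $\delta/2$. The Voronoi cells of a sufficiently fine finite net in $S$ have these properties. Represent cell $a$ by one of its beliefs $p_a$ and by the infimum $\eta_a$ of $\lambda\theta$ on the cell.

Suppose that $\mathcal P_\delta$ has at least two blocks for these types. Replace each block by the union of its cells. By (A.1), any two distinct unions $A,B$ satisfy
$$\min_{p\in K(A),\,q\in K(B)}D(q\|p)>\lambda\theta(A)-\frac\delta2-\delta-\frac{2u}\varepsilon\ge\lambda'\theta(A).$$
So $S$ splits at $\lambda'$, a contradiction. Hence $|\mathcal P_\delta|=1$. Except with exponentially small probability, every cell receives the fixed number of players required by Theorem 1. ∎

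## Appendix C: Proof of Theorem 3

Conferences among $n$ players produce convex weights in the ring $R=\mathbb Z[1/n!]$. We first construct equations over $R$ whose number does not depend on $n$.

### C.1 The equations

**Lemma C.1.** *There are an integer $d$ and a power of two $s$ with the following property. Given $n\ge2$ and a machine $e$, one can compute a system*
$$L_i(X)\,M_i(Y)=L_i'(X),\qquad i\in[s], \tag{C.1}$$
*in $X,Y\in\mathbb Q^d$, where all forms are affine with integer coefficients. Each $L_i$ is the constant $1$ or a coordinate, and $X_d$ does not occur. If $e$ halts, the system has a solution in nonnegative integers. If it has a solution in nonnegative elements of $R$, then $e$ halts.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is a fixed integer polynomial $U$ such that $e$ halts exactly when $U(e,y_1,\dots,y_l)=0$ has a solution in nonnegative integers.

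For nonzero integers $a,b$ with $a>0$, put $Q(w)=w_1^2-aw_2^2-bw_3^2+abw_4^2$. Koenigsmann (2016, Proposition 6), refining Poonen (2009), proves that
$$\{2w_1+2w_1':\ w,w'\in\mathbb Q^4,\ Q(w)=Q(w')=1\}$$
is the set of rationals that are $p$-integral at every prime $p$ with Hilbert symbol $(a,b)_p=-1$.

Let $a$ be the product of the primes up to $n$. Choose $b\equiv5\pmod8$ that is a quadratic nonresidue modulo each odd prime up to $n$. Then $(a,b)_p=-1$ for every $p\le n$. The displayed set therefore intersects $R$ in exactly $\mathbb Z$.

Add to $U=0$ the requirement that each $y_j$ belong to this set. Write each rational witness as $(v-v')/(1+v'')$ with nonnegative unknowns, and clear denominators. The resulting system has both solvability properties. Its unknowns, its number of equations and its list of possible monomials do not depend on $e$ or $n$.

Enlarge that list to include all unknowns and all divisors of its monomials. Introduce a coordinate $X_\alpha$ for each nonconstant monomial $\alpha$. For each original unknown $v$, impose $1\cdot Y_v=X_v$. Whenever $\alpha v$ is on the list, impose $X_\alpha Y_v=X_{\alpha v}$. Each original equation becomes $1\cdot0=L'(X)$ for an affine form $L'$. Finally, add unused coordinates and repeat equations as needed. ∎

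### C.2 Coordinates

Let $\nu=5s+9$ and $\tau=2\nu$. A vector $b\in(0,1)^\nu$ represents the belief with masses $b_j/\nu$ and $(1-b_j)/\nu$. Multiply all divergences and tolerances by $\nu$. The divergence then becomes $\sum_j\mathrm{kl}(b_j'\|b_j)$, where
$$\mathrm{kl}(b'\|b)=\int_b^{b'}\frac{b'-t}{t(1-t)}\,dt .$$
Call $b_\nu$ the *flag*. Write the other entries as $1/3+\sigma v_j$ with $\sigma=10^{-6}$, and call $v\in\mathbb R^{\nu-1}$ the *position*. All our positions will satisfy $|v_j|\le20$.

A player has *radius* $\rho\le1$ if her tolerance is $\mathrm{kl}(1/3\,\|\,1/3+\sigma\rho)$. On the relevant range, $t(1-t)$ is within a factor $1\pm10^{-4}$ of $2/9$. This gives:

**(R1)** A player of radius $\rho$ accepts any belief with her flag whose position is within $0.999\rho$ of hers. She rejects every belief whose position is at distance at least $1.001\rho$.

Since $1/(t(1-t))$ is strictly decreasing near $1/3$, the integral also gives:

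**(R2)** $\mathrm{kl}(1/3+\sigma\,\|\,1/3)>\mathrm{kl}(1/3\,\|\,1/3+\sigma)$.

*Ordinary* players have radius $1$, and *stubborn* players have radius $2^{-20}$.

The position space has two coordinate planes, labeled $x$ and $y$. For $c\in\{x,y\}$, let $\langle t\rangle_c$ be the point $(t,0.99)$ of plane $c$. The remaining coordinate vectors are:

- $f_0,f_1,f_2,f_3$;
- $\ell_i,z_i,z_i'$ for $i\in[s]$;
- $\mu_z$ for each $z\in\mathcal Z=\{z_1,z_1',\dots,z_s,z_s'\}$.

Homogenize the forms in (C.1), so that $L_i(1,X)=L_i(X)$, and similarly for the others. For $\xi=(\xi_0,\dots,\xi_d)$, define linear maps
$$\Phi_x(\xi)=\xi_df_0+\sum_i\big(L_i(\xi)z_i+L_i'(\xi)z_i'\big),\qquad \Phi_y(\xi)=-\sum_i\big(\xi_0z_i+M_i(\xi)z_i'\big).$$
Choose a rational $\theta\in(0,1]$ such that $|\theta\Phi_c(\xi)|\le10^{-6}$ for both $c$ and all $\xi\in[0,3]^{d+1}$. Put
$$\kappa=2^{-23}\theta,\qquad P=10^{-4}f_1,\qquad g_c=2^{-21}\big(\langle-0.06\rangle_c-P\big),$$
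$$r_i=\frac1{8s}\Big(\frac{g_x}2+\frac{\kappa f_0}8+\kappa\sum_{z\in\mathcal Z\setminus\{z_i,z_i'\}}\mu_z\Big),\qquad r_*=\frac1s\sum_i\Big(r_i+\frac{\ell_i}2\Big).$$
The vectors $g_c$ and $r_i$ have norm less than $10^{-6}$.

### C.3 The community

The following *regular* players all have flag $1/3$.

| Players | Kind | Initial positions |
|---|---|---|
| One *courier* for each $c$ | ordinary | $\langle-0.78\rangle_c+\theta\Phi_c(1,0)$ |
| One *post* for each $c$ | stubborn | $\langle0.18\rangle_c$ |
| One *source* for each $c$ and $\omega\in\{0,1,2,3\}^d$ | stubborn | $\langle-1.26\rangle_c+\theta\Phi_c(0,\omega/2)$ |
| One *keeper* for each $c$ | stubborn | $P$ |
| Three *anchors* | stubborn | $-2P,\quad P,\quad P-g_y$ |
| Two *slack players* for each $z\in\mathcal Z$ | stubborn | $P+\kappa(\mu_z\pm z/2)$ |
| $16s^2$ *writers* | ordinary | $0$ |
| One *key* for each $i\in[s]$ | ordinary | $r_i+\ell_i$ |

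There are three further players: a *listener* and two *decoys*. The total $n$ depends only on $d$ and $s$. We apply Lemma C.1 with this $n$.

The listener has position $r_*$, flag $b_*$ and tolerance $\eta_*=\mathrm{kl}(1/3\|b_*)$. To choose $b_*$, put
$$F(b)=\eta_*-\mathrm{kl}(b\|b_*)-\mathrm{kl}(1/3+10\sigma\,\|\,1/3).$$
As $b_*\to0$, both $\eta_*$ and $F(1/6)$ tend to infinity. Fix a rational $b_*\in(0,1/6)$ with $\eta_*>\nu\log3$ and $F(1/6)>0$. Since $F(1/3)<0$, there is a rational $b'\in(1/6,1/3)$ with
$$0<F(b')<\min_\pm\mathrm{kl}\big(1/3\pm\sigma/(4n)\,\|\,1/3\big).$$

The decoys are ordinary and have flag $b'$. Their positions are $r_*+10f_2+tf_3$, for $t=-1/(4n)$ and $t=1/2-1/(4n)$. On this line, the listener accepts $t=0$ with margin $F(b')$ and rejects every $t$ with $|t|\ge1/(4n)$.

The profile is rational and computable from $e$. The tolerances and $\varepsilon=b_*/\nu$ do not depend on $e$.

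*Proof of part 3.* The decoys are at distance $1/2$, so they merge with positive margin. Their hull contains the point $t=0$, so the listener merges with them. Any two vectors in $[1/6,1/2]^\nu$ have divergence at most $\nu\log3<\eta_*$. The merged block contains a decoy's belief and has tolerance $\eta_*$, so it reaches every regular player. All these margins have positive lower bounds independent of $e$. ∎

### C.4 A solution gives consensus

Let $(X,Y)$ solve (C.1) in nonnegative integers. Choose $T_y$ such that all entries of $Y$ are below $4^{T_y}$. Take $T_x$ sufficiently large, and set the unused coordinate $X_d$ to $4^{T_x-1}$. Write $X^x=X$ and $X^y=Y$.

*Step 1: recording.* Let courier $c$ meet her post and then source $\omega$. Her plane component moves from $\langle-0.78\rangle_c$ to $\langle-0.30\rangle_c$ and back. Both meetings take place at distance $0.96\pm10^{-5}$, so only the courier moves. The rest of her position changes by
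$$v\longmapsto\big(v+\theta\Phi_c(0,\omega)\big)/4 .$$
Use the $T_c$ base-four digit vectors of $X^c$, starting with the least significant. Then let her meet the post twice more. She arrives at
$$\langle-0.06\rangle_c+\theta4^{-T_c-1}\Phi_c(1,X^c).$$

Her distance from $P$ now lies in $(0.99,0.995)$. Let her meet her keeper 21 times. By (R1), she accepts every time, while the keeper accepts only in the last meeting. The keeper ends at $P+v_c$, where
$$v_c=g_c+\kappa4^{-T_c}\Phi_c(1,X^c).$$

*Step 2: forming linear combinations.* Suppose that a stubborn player is at $P+v$ with $|v|\le10^{-6}$. Let an unused writer repeatedly meet the anchor at $-2P$ and then either the anchor at $P$ or this player. All meeting distances lie between $10^{-4}$ and $10^{-3}$, so only the writer moves. Each pair of meetings acts by $w\mapsto w/4$ or by $w\mapsto w/4+v/2$.

After $T$ pairs, she can therefore be at $2\cdot4^{-T}Nv$ for any integer $0\le N<4^T$ whose base-four digits are $0$ or $1$. Every base-four digit is a sum of three bits. Hence, for any dyadic $\gamma\in[0,1)$, three writers can be given positions with sum $2\gamma v$. We call this *using $v$ with coefficient $\gamma$*.

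*Step 3: producing $r_i$.* Use $v_x$ with coefficient $1/2$. Use both $v_y$ and $-g_y$ with coefficient $4^{T_y-T_x}L_i(X)/2$, which lies in $[0,1)$ for large $T_x$. The corresponding linear combination is
$$\frac{g_x}2+\frac\kappa2\,4^{-T_x}\big[\Phi_x(1,X)+L_i(X)\Phi_y(1,Y)\big]=\frac{g_x}2+\frac{\kappa f_0}8+\kappa\sum_{z\in\mathcal Z}w_zz .$$
By (C.1), $w_{z_i}=w_{z_i'}=0$. The other $w_z$ are dyadic. They satisfy $|w_z|<1/2$ for large $T_x$, because $X_d$ occurs in no equation.

For each $z\notin\{z_i,z_i'\}$, use $\kappa(\mu_z\pm z/2)$ with coefficient $1/2\mp w_z$. This adds $\kappa\mu_z-\kappa w_zz$, so the whole combination equals $8s\,r_i$.

We have used fewer than $12s$ writers. Complete them to a team of $16s$ with writers still at $0$. The team's positions sum to $16s\,r_i$, so pooling moves it to $r_i$. Do this for every $i$, with separate teams.

*Step 4: finishing.* Key $i$ meets a writer at $r_i$. The divergence equals the key's tolerance, so she moves to $r_i+\ell_i/2$. The keys are now within distance $0.71$ of one another, and they pool at $r_*$.

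The listener meets one of them, accepts at equality, and moves to a flag above $1/6$. All beliefs now lie in $[1/6,1/2]^\nu$, so she accepts everyone at all later times. Tang and Ogaku (2026, Proposition 1) prove that, with full-support beliefs, positive tolerances and such a listener, finitely many bilateral conferences and one grand conference reach exact consensus. This proves part 1. ∎

### C.5 Consensus gives a solution

Fix any schedule that reaches consensus.

*Step 1: some regular player reaches $r_*$.* Until this happens, we claim that there is no acceptance between any two of the following three sets: the regular players, the decoys, and the listener alone. Argue by induction over time.

The decoys have $f_2$-coordinate $10$, and everyone else has $f_2$-coordinate $0$. So the decoys reject all other players and are rejected by the regular players. Regular players reject the listener because of her flag. The listener accepts a belief with flag $1/3$ only if its position is $r_*$.

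Finally, the decoys do not move until a conference contains both. That conference moves each toward the other by at least $1/(2n)$, without crossing. Afterward, both always have $t\ge1/(4n)$. So the listener never accepts a decoy.

This proves the claim. Consensus therefore requires a first time at which a regular player is at $r_*$. From now on, we consider only regular players and only times up to this one.

*Step 2: every $r_i$ is reached.* Until key $i$ first accepts another player in a conference, she stays in place and all other players have $\ell_i$-coordinate $0$. Indeed, they reject her by (R2). In turn, that coordinate uses up her whole tolerance, so she accepts such a player only at position $r_i$. Since $r_*$ has $\ell_i$-coordinate $1/(2s)\notin\{0,1\}$, some player must have been at $r_i$.

*Step 3: each courier transmits only one vector.* For each $c$, attach to every player a bookkeeping vector in $\mathbb Q^{d+1}$, called her *$c$-record*. Initially it is $(1,0)$ for courier $c$, it is $(0,\omega/2)$ for her source $\omega$, and it is zero for everyone else. Update records with the same weights as beliefs. Their entries are nonnegative elements of $R$.

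**Claim.** *There is a single nonnegative $X^c\in R^d$ with the following property. Whenever a player's projection onto plane $c$ is within $0.001$ of the origin, her $c$-record is a nonnegative multiple of $(1,X^c)$.*

We work with projections onto this plane, whose distances bound the true distances from below. Call the players other than the courier, post and sources of $c$ *outsiders*. Let the *first phase* last as long as the courier projects to $(t,0.99)$ with $-1.25\le t\le-0.18$.

During this phase, the following statements hold by induction:

- The outsiders project within $0.001$ of the origin, the post to $(0.18,0.99)$, and the sources to $(-1.26,0.99)$.
- There is no acceptance between outsiders and the rest, since $\sqrt{0.18^2+0.99^2}>1.006$.
- The post accepts nobody else, and the sources accept only sources.

Through the end of the phase, the outsiders and the post therefore have record zero, and the sources have records with $\xi_0=0$. Each conference multiplies the courier's $\xi_0$ by a fraction $j/j'$ with $1\le j\le j'\le n$. So her $\xi_0$ is a positive unit of $R$, and her record has the form $\xi_0(1,X)$ with $X\in R^d$ nonnegative.

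There are three cases.

- *The phase ends with $t>-0.18$.* Let $X^c$ be the courier's vector $X$ at that moment. The sources have first coordinate $-1.26$, and everyone else has first coordinate at least $-0.18$. By (R1) and convexity, these two sets never accept each other again. Every record outside the sources thus remains a nonnegative multiple of $(1,X^c)$.
- *The phase ends with $t<-1.25$.* The courier and sources have first coordinate at most $-1.25$, and everyone else has first coordinate at least $-0.18$. These sets are permanently separated, and the second keeps record zero. Take $X^c=0$.
- *The phase does not end.* The outsiders keep record zero. Take $X^c=0$.

This proves the claim.

*Step 4: the equations hold.* Put $X=X^x$ and $Y=X^y$, and consider a player at $r_i$. By the claim, her records are $\alpha(1,X)$ and $\beta(1,Y)$ for some $\alpha,\beta\ge0$.

The schedule expresses her position as a convex combination of the initial positions. The coordinates $\ell_1,\dots,\ell_s,\mu_{z_i},\mu_{z_i'}$ are nonnegative at all initial positions and vanish at $r_i$. So the combination gives no weight to any key, or to the slack players of $z_i$ and $z_i'$.

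For every remaining player, the initial coordinates along $f_0,z_i,z_i'$ are those of
$$\theta\Phi_x(x\text{-record})+\theta\Phi_y(y\text{-record}).$$
Reading off these three coordinates of $r_i$ gives
$$\theta\alpha X_d=\frac{\kappa}{64s},\qquad \alpha L_i(X)=\beta,\qquad \alpha L_i'(X)=\beta M_i(Y).$$
The first equation implies $\alpha>0$. The other two then give $L_i(X)M_i(Y)=L_i'(X)$.

The vectors $X$ and $Y$ do not depend on $i$. They therefore solve (C.1) in nonnegative elements of $R$, and $e$ halts by Lemma C.1. This proves part 2 and completes the proof of Theorem 3. ∎
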